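# A Fourth-Power Law for Selection Decoders in Differentially Private Secure Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Cadambe multiply two real inputs on $\mathsf N\ge \mathsf T+\mathsf E+2\mathsf A+1$ nodes, with $\epsilon$-differential privacy against $\mathsf T$ colluders, despite $\mathsf E$ erasures and $\mathsf A$ adversaries. Their decoder inspects the outputs, keeps some, and combines those linearly. Its mean square error approaches the bound ${\tt MSE}^*$ known for a fixed linear decoder. We show that this bound fails when the kept set depends on the outputs, and we determine by how much. Let $\mathsf T\ge2$ and $\epsilon\le1$, and let the input power bound be at least $\epsilon^{-2}$. Suppose $\mathsf K$ nodes are kept, and put $\mathsf L=\binom{\mathsf N-\mathsf E-\mathsf A}{\mathsf K}$. For $\mathsf T+2\le\mathsf K\le2\mathsf T$, the optimal error is ${\tt MSE}^*/\mathsf L^4$ up to absolute constants. For $\mathsf K=\mathsf T+1$, it is ${\tt MSE}^*/\mathsf L^2$ up to logarithmic factors. The upper bounds assume exact real arithmetic and randomly drawn affine decoding rules. Deterministic rules lose at most a factor $O(\mathsf N^4)$.

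## I. Introduction

In secure multi-party computation, a group of nodes evaluates a function of inputs that no small coalition may learn. Shamir's secret sharing [1] stores each input as evaluations of a degree-$\mathsf T$ polynomial. Multiplying shares doubles the degree, so recovering a product by interpolation takes $2\mathsf T+1$ nodes [2].

Over the reals, fewer nodes suffice if one accepts an approximate product and differential privacy (DP) [3]. Cadambe, Devulapalli, Jeong and Calmon [4] found the optimal error ${\tt MSE}^*$ of a fixed affine decoder. It is the same for any number of nodes from $\mathsf T+1$ to $2\mathsf T$. Hu and Cadambe [5] approached this error in the presence of erasures and adversaries. Their decoder uses a Berlekamp–Welch step to choose $\mathsf T+1$ outputs, and then applies a linear rule determined by the chosen nodes. In [5, Remark 2], optimality among decoders that discard and then combine is inferred from the converse of [4].

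That inference requires the kept set to be independent of the honest outputs. A decoder that must locate adversaries chooses the set by looking at those outputs, so it is only piecewise linear, and [4] does not cover it. This raises the question of how accurate such a decoder can be.

We answer it with a converse and a matching construction. In the parameter range stated in the abstract, a choice among $\mathsf L$ rules, each reading at most $2\mathsf T$ nodes, reduces the error by at most a factor of order $\mathsf L^4$. Rules on $\mathsf T+2$ nodes attain this factor, while rules on $\mathsf T+1$ nodes have exponent $2$.

Two identities explain the exponents. Let $U=A+R$ and $V=B+S$ be privatized versions of the inputs $A,B$. For any level $c$,

$$UV-US-VR+c=AB-(RS-c),\tag{1}$$

$$UV-US-VR-\tfrac12(R^2+S^2)+c(R+S)-\tfrac12c^2=AB-\tfrac12(R+S-c)^2.\tag{2}$$

Neither left side contains the product $RS$ of the two secret noises. The best of $\mathsf L$ levels leaves an error of order $1/\mathsf L$ in (1), and of order $1/\mathsf L^2$ in (2).

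*Related works:* Our encoders build on the layered noise of [4], [5]. The extension to more multiplicands in [6] also assumes a fixed linear decoder. Our converse uses an idea of McGregor et al. [7]: conditioned on a private transcript, the inputs remain independent and unpredictable, so Fourier analysis applies. Lemma 4 is a standard sublevel-set consequence of Plancherel's theorem; see [8] for this type of estimate. Rewriting a product through squares is classical, and its use for piecewise-linear approximation is studied in [9]. Our derandomization is the random binning argument for memories with defects [10]. Labeling signals by arithmetically independent reals is in the spirit of [11].

*Notations:* Sets are calligraphic, vectors are bold, and system parameters are sans-serif. We write $[a]=\{1,\dots,a\}$. The letter $C$ denotes an absolute positive constant that may change between occurrences.

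## II. System Model and Main Results

### A. System Model

We use the model of [5]. The inputs $A,B\in\mathbb R$ are independent, with $\mathbb E[A^2],\mathbb E[B^2]\le\eta$. Node $i\in[\mathsf N]$ stores $\tilde A_i=A+\tilde R_i$ and $\tilde B_i=B+\tilde S_i$, and outputs $\tilde C_i=\tilde A_i\tilde B_i$. The noise vectors $(\tilde R_i)$ and $(\tilde S_i)$ have zero mean and are independent of each other and of the inputs.

Given an erased set $\mathcal E$ and an adversarial set $\mathcal A$, the decoder receives a vector $\mathbf Y$. It has an erasure symbol on $\mathcal E$, arbitrary entries on $\mathcal A\setminus\mathcal E$, and $Y_i=\tilde C_i$ elsewhere. Let $\mathcal Y_{\mathcal E,\mathcal A}$ be the set of such vectors. At least
$$\mathsf H=\mathsf N-\mathsf E-\mathsf A$$
nodes are neither erased nor adversarial.

**Definition 1 (Mean square error).** A scheme with decoder $d$ has error
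$${\tt MSE}=\sup\ \mathbb E\Big[\sup_{\mathbf Y\in\mathcal Y_{\mathcal E,\mathcal A}}(d(\mathbf Y)-AB)^2\Big].$$
The outer supremum is over admissible input laws and over sets with $|\mathcal E|\le\mathsf E$ and $|\mathcal A|\le\mathsf A$.

**Definition 2 ($\mathsf T$-node $\epsilon$-DP).** For every set $\mathcal T$ of $\mathsf T$ nodes, changing $A$ by at most $1$ changes the probability of any event about $(\tilde A_i)_{i\in\mathcal T}$ by a factor of at most $e^\epsilon$. The same holds for $B$.

**Definition 3 (Selection decoder).** A *rule* is an affine map $w(\mathbf y)=w_0+\sum_iw_iy_i$. It *reads* the nodes $i$ with $w_i\ne0$. A $(\mathsf K,\mathsf J)$-*selection decoder* has a table of rules, each reading exactly $\mathsf K$ nodes, with at most $\mathsf J$ rules per set of nodes. It chooses a rule that reads no erased entry, by an arbitrary measurable function of $\mathbf Y$, and outputs $w(\mathbf Y)$.

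The table and the choice may depend on a random seed, independent of the inputs and noises. The expectation in Definition 1 then includes the seed. Thus the corrupted values may depend on the seed, but the sets $\mathcal E,\mathcal A$ may not.

Algorithm 1 of [5] has this form with $\mathsf K=\mathsf T+1$ and $\mathsf J=1$. Let ${\tt OPT}(\mathsf K,\mathsf J)$ be the infimum of ${\tt MSE}$ over $\mathsf T$-node $\epsilon$-DP schemes with a $(\mathsf K,\mathsf J)$-selection decoder. Throughout, we assume $\mathsf T+1\le\mathsf K\le\mathsf H$ and set
$$\mathsf L=\mathsf J\binom{\mathsf H}{\mathsf K}.$$

### B. Main Results

The benchmark of [4], [5] is
$${\tt MSE}^*=\Big(\frac1\eta+\frac1{\sigma^*(\epsilon)^2}\Big)^{-2},\qquad \sigma^*(\epsilon)^2=\frac{2^{-2/3}e^{-2\epsilon/3}(1+e^{-\epsilon})^{2/3}+e^{-\epsilon}}{(1-e^{-\epsilon})^2}.$$
Here $\sigma^*(\epsilon)^2$ is the least variance of $\epsilon$-DP additive noise [12]. (We use the formula of [12]; the version in [5] is misprinted.)

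**Theorem 1.** Let $\mathsf T\ge2$, $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$, $0<\epsilon\le1$ and $\eta\ge\epsilon^{-2}$.

1. If $\mathsf K=\mathsf T+1$, then
$$\frac{{\tt MSE}^*}{C\,\mathsf L^2(2+\ln\mathsf L)^8}\le{\tt OPT}(\mathsf K,\mathsf J)\le \frac{C\,{\tt MSE}^*}{\mathsf L^2}.$$
2. If $\mathsf T+2\le\mathsf K\le2\mathsf T$, then
$$\frac{{\tt MSE}^*}{C\,\mathsf L^4}\le{\tt OPT}(\mathsf K,\mathsf J)\le \frac{C\,{\tt MSE}^*}{\mathsf L^4}.$$
3. If $\mathsf K\ge2\mathsf T+1$, then ${\tt OPT}(\mathsf K,\mathsf J)=0$.

Under these assumptions $e^{-1}\epsilon^{-2}\le\sigma^*(\epsilon)^2\le2\epsilon^{-2}$, so ${\tt MSE}^*$ is within absolute constants of $\epsilon^{-4}$. Theorem 1 therefore follows from the next two theorems, which hold for all $\epsilon,\eta>0$.

**Theorem 2 (Achievability).** Let $\mathsf T\ge2$ and $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. In the three cases above, ${\tt OPT}(\mathsf K,\mathsf J)$ is at most $C\epsilon^{-4}\mathsf L^{-2}$, $C\epsilon^{-4}\mathsf L^{-4}$ and $0$, respectively. For deterministic decoders, the same bounds hold with $\mathsf L$ replaced by
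$$\mathsf L'=\max\Big\{1,\Big\lfloor \mathsf L\big/\ln\Big(e\mathsf L\tbinom{\mathsf N}{\mathsf H}\Big)\Big\rfloor\Big\}.$$

The proof is in Section III.

**Theorem 3 (Converse).** Let $\mathsf T\ge1$ and $s=\min\{\sqrt\eta,1/\epsilon\}$. If $\mathsf K\le2\mathsf T$, then
$${\tt OPT}(\mathsf K,\mathsf J)\ge\frac15\Big(\frac{s}{4e^{2+\epsilon}\,\mathsf L}\Big)^4.\tag{3}$$
If $\mathsf K=\mathsf T+1$, then also
$${\tt OPT}(\mathsf K,\mathsf J)\ge\frac{e^{-8\epsilon}s^4}{C\,\mathsf L^2(2+\ln\mathsf L)^8}.\tag{4}$$

The proof is in Section IV.

**Remark 1.** At the node count and decoder format of [5], $\mathsf L=\binom{\mathsf T+\mathsf A+1}{\mathsf A}$. The nodes added to resist adversaries can thus also reduce the error, by a factor exponential in $\mathsf N$ when $\mathsf T$ and $\mathsf A$ are proportional to $\mathsf N$. Section V gives a fourfold gain with six nodes. This concerns only the optimality remark of [5], not its achievability theorems.

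**Remark 2.** The proofs also allow kept sets of mixed sizes, with one rule per set. Under the assumptions of Theorem 1, if $\mathsf H\le2\mathsf T$, then the error is at least ${\tt MSE}^*/(C\,16^{\mathsf H})$, since at most $2^{\mathsf H}$ rules avoid the faulty nodes. For $\mathsf H=2\mathsf T$ this is tight up to constants, since at least $2^{\mathsf H}/16$ subsets of an $\mathsf H$-set have size at least $\mathsf T+2$.

**Remark 3.** The lower bounds depend on the output coming from the table. Our selection step, which uses exact arithmetic, itself computes an arbitrarily good approximation of $AB$. The theorems measure the power of the decoder class considered in [5], and they do not bound unrestricted decoders.

## III. Proposed Coding Schemes

We describe the encoders, verify privacy, construct the rules, and then show how to select a rule despite faults.

### A. Coding Schemes

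Fix $\epsilon_0\in(0,\epsilon)$ and positive integers $b,n$. We will let $n\to\infty$ first and then $b\to\infty$. Draw the following independently:

- Laplace variables $R,S$ of scale $1/\epsilon_0$;
- uniform signs $\xi,\zeta\in\{\pm1\}$;
- polynomials $\mu(x),\nu(x)$ of degree at most $\mathsf T-1$, with i.i.d. coefficients on the lattice $\Lambda=(2b^2n^2)^{-1}\mathbb Z$, where the mass at $z$ is proportional to $e^{-|z|/M}$.

The scale $M$ is fixed in Section III-B and does not depend on $n$. Each lattice coefficient has variance at most $2M^2$.

Obtain $\hat R,\hat S$ by clipping $R,S$ to $[-b,b]$ and rounding toward zero to a multiple of $1/b$. Put
$$U=A+R,\qquad V=B+S,\qquad \Pi=(U-\hat R)(V-\hat S).$$
With $\delta_b=\|R-\hat R\|_2$, independence gives
$$\|\Pi-AB\|_2\le2\sqrt\eta\,\delta_b+\delta_b^2\longrightarrow0\quad\text{as }b\to\infty.\tag{5}$$

*Scheme I* is used for $\mathsf K=\mathsf T+1$ and for $\mathsf K\ge2\mathsf T+1$. It has $\lambda(x)=1$ and
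$$p_A(x)=U+n^{-3}W_A(x),\qquad W_A(x)=\mu(x)+\hat Rx^{\mathsf T}.$$

*Scheme II* is used for $\mathsf T+2\le\mathsf K\le2\mathsf T$. It has $\lambda(x)=n^{-2}x-\frac12n^{-3}x^{\mathsf T}$ and
$$p_A(x)=\xi+\lambda(x)U+n^{-3}W_A(x),\qquad W_A(x)=\mu(x)+\hat Rx^{\mathsf T}+\tfrac12n^{-2}\xi\hat R^2x^{\mathsf T+1}.$$

In both schemes, $p_B$ and $W_B$ are defined in the same way from $V,\hat S,\zeta,\nu$. For large $n$ we have $0<\lambda(i)\le1$ for all $i\in[\mathsf N]$.

Node $i$ will store $p_A(i)/\lambda(i)$ and $p_B(i)/\lambda(i)$, slightly perturbed to enable error correction. The variable $\hat R$ takes finitely many values. Share it over a large finite field by Shamir's scheme of degree $\mathsf T$, using fresh randomness, and call the shares $t_i$. Define the *label*
$$\alpha_i=(\xi,W_A(i),t_i),$$
and define $\beta_i$ likewise for $B$. Each label has countably infinite support. Moreover,
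$$p_A(i)/\lambda(i)=U+u_i^0(\alpha_i),\qquad p_B(i)/\lambda(i)=V+v_i^0(\beta_i)$$
for deterministic functions $u_i^0,v_i^0$. By symmetry, $u_i^0(\alpha_i)$ and $v_i^0(\beta_i)$ have zero mean.

**Lemma 1.** There are functions $u_i,v_i$, uniformly within $n^{-7}$ of $u_i^0,v_i^0$, such that $\mathbb E[u_i(\alpha_i)]=\mathbb E[v_i(\beta_i)]=0$ and the family of all *offsets* $u_i(\alpha),v_i(\beta)$ is algebraically independent over $\mathbb Q$.

*Proof.* See Appendix A. ∎

Node $i$ stores
$$\tilde A_i=U+u_i(\alpha_i),\qquad\tilde B_i=V+v_i(\beta_i).$$
The labels do not depend on the inputs, so the noise is additive, independent of the inputs and of zero mean.

### B. Differential Privacy Analysis

By symmetry we consider only $A$. The view of a set $\mathcal T$ of $\mathsf T$ nodes is a function of $U$, $\xi$, $(W_A(i))_{i\in\mathcal T}$ and $(t_i)_{i\in\mathcal T}$. The last vector is uniform and independent of the others, so we drop it.

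The values $(W_A(i))_{i\in\mathcal T}$ are determined by the remainder of $W_A$ modulo $\prod_{i\in\mathcal T}(x-i)$. This remainder is $\mu+r$, where $r$ depends only on $(\xi,\hat R)$.

The divisor is monic with integer coefficients, so the coefficients of $r$ lie in $\Lambda$. Their absolute values sum to at most some $\Gamma$ depending only on $\mathsf N,\mathsf T,b$. Choose $M=2\Gamma/(\epsilon-\epsilon_0)$. Then any change of $R$ changes the conditional probability of each value of $(\xi,\mu+r)$ by a factor of at most $e^{\epsilon-\epsilon_0}$.

Given $A=a$, the joint density of $U$ and $(\xi,\mu+r)$ at $(u,z)$ is
$$\tfrac{\epsilon_0}{2}e^{-\epsilon_0|u-a|}\ \mathbb P\big((\xi,\mu+r)=z\mid R=u-a\big).$$
If $a$ moves by at most $1$, the two factors change by at most $e^{\epsilon_0}$ and $e^{\epsilon-\epsilon_0}$. Both schemes are therefore $\mathsf T$-node $\epsilon$-DP.

### C. Accuracy Analysis

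Here $O(n^{-j})$ denotes a random variable whose $L^2$ norm is at most a constant times $n^{-j}$. The constant does not depend on $n$ or on the input laws. Every remainder below is a sum of products of an $A$-side variable and an independent $B$-side variable, so second moments suffice.

Write $p_A(x)p_B(x)=\sum_jm_jx^j$. By Lemma 1,
$$\lambda(i)^2\tilde C_i=p_A(i)p_B(i)+O(n^{-7}).$$
For a set $\mathcal S$ of $\mathsf K$ nodes, let $\sum_{j<\mathsf K}\tilde m_jx^j$ interpolate the values $\lambda(i)^2\tilde C_i$ at $i\in\mathcal S$. Each $\tilde m_j$ is a linear form in those outputs. All $\mathsf K$ coefficients of the form $\tilde m_0$ are nonzero, because the evaluation points are nonzero.

*1) Rules for Scheme I.* We have
$$p_Ap_B=UV+n^{-3}(UW_B+VW_A)+n^{-6}W_AW_B.$$
Hence $\tilde m_0=UV+O(1/n)$ and $n^3\tilde m_{\mathsf T}=U\hat S+V\hat R+O(1/n)$. For $\mathsf K=\mathsf T+1$, the rule of level $c$ is
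$$\tilde m_0-n^3\tilde m_{\mathsf T}+c=\Pi-(\hat R\hat S-c)+O(1/n).\tag{6}$$
For $\mathsf K\ge2\mathsf T+1$ we also have $n^6\tilde m_{2\mathsf T}=\hat R\hat S+O(1/n)$, and we use
$$\tilde m_0-n^3\tilde m_{\mathsf T}+n^6\tilde m_{2\mathsf T}=\Pi+O(1/n).\tag{7}$$
In (6) and (7), the coefficient of each output is a nonzero polynomial in $n$. For large $n$, these rules read all of $\mathcal S$.

*2) Rules for Scheme II.* Regroup the encoder as
$$p_A=(\xi+n^{-2}Ux)+n^{-3}\Big(\mu+\big(\hat R-\tfrac U2\big)x^{\mathsf T}+\tfrac12n^{-2}\xi\hat R^2x^{\mathsf T+1}\Big).$$
Since $\mathsf T\ge2$, multiplication gives
$$\begin{aligned}
m_0&=\xi\zeta+O(n^{-3}),\\
m_1&=n^{-2}(\zeta U+\xi V)+O(n^{-3}),\\
m_{\mathsf T}&=n^{-3}\big(\zeta\hat R+\xi\hat S-\tfrac12(\zeta U+\xi V)\big)+O(n^{-4}),\\
m_{\mathsf T+1}&=n^{-5}\big(\tfrac12\xi\zeta(\hat R^2+\hat S^2)+U\hat S+V\hat R-UV\big)+O(n^{-6}),\\
m_j&=O(n^{-6})\quad\text{for }j\ge\mathsf T+2.
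\end{aligned}$$
As $\mathsf K\ge\mathsf T+2$, the last line implies $\tilde m_j=m_j+O(n^{-6})$. Setting $D=\xi\hat R+\zeta\hat S$, we obtain
$$\begin{aligned}
f_0&:=-n^5\tilde m_{\mathsf T+1}=\Pi-\tfrac12\xi\zeta D^2+O(1/n),\\
f_1&:=n^3\tilde m_{\mathsf T}+\tfrac12n^2\tilde m_1=\xi\zeta D+O(1/n),\\
f_2&:=\tilde m_0=\xi\zeta+O(1/n).
\end{aligned}$$
The rule of level $c$ is
$$f_0+cf_1-\tfrac12c^2f_2=\Pi-\tfrac12\xi\zeta(D-c)^2+(1+c^2)\,O(1/n).\tag{8}$$
The coefficient of each output is a nonzero quadratic in $c$. So the rule reads all of $\mathcal S$ for all but finitely many $c$.

**Remark 4.** Rules (7) and (8) have no constant term. For $\mathsf T\ge3$, the constant in (6) can also be avoided. Add $\xi x/n$ to $p_A$ and $\zeta x/n$ to $p_B$. Privacy is unchanged, because the signs are already part of the labels. The coefficients above degree $\mathsf T$ are now $O(n^{-4})$, so the estimates for $\tilde m_0$ and $\tilde m_{\mathsf T}$ still hold, and $n^2\tilde m_2=\xi\zeta+O(1/n)$. Replacing $c$ by $cn^2\tilde m_2$ in (6) leaves a limiting error of magnitude $|\xi\zeta\hat R\hat S-c|$. The variable $\xi\zeta\hat R\hat S$ has the same law as $\hat R\hat S$.

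*3) Choice of levels.* We use a random quantizer.

**Lemma 2.** Let $g_1,\dots,g_{\mathsf L}$ be i.i.d. with density $\frac52(1+|g|)^{-6}$. For every real $x$,
$$\mathbb E\big[\min_\ell|x-g_\ell|^4\big]\le C(1+|x|)^{28}\,\mathsf L^{-4}.$$

*Proof.* See Appendix B. ∎

Give each $\mathsf K$-set $\mathsf J$ rules with independent levels, distributed as $g_1/\epsilon_0^2$ in (6) and as $g_1/\epsilon_0$ in (8). For a set $\mathcal H$ of $\mathsf H$ nodes, let
$$\Delta_{\mathcal H}=\min\{|w(\tilde{\mathbf C})-\Pi|: w\text{ reads only nodes of }\mathcal H\}.$$
This minimum ranges over $\mathsf L$ independent levels.

Since $|\hat R|\le|R|$ and $|\hat S|\le|S|$, each moment of $\epsilon_0^2\hat R\hat S$ and of $\epsilon_0D$ is bounded by an absolute constant. Since $\mathbb E[g_1^4]<\infty$, the finitely many remainders in (6) and (8) vanish in $L^2$. Apply Lemma 2 conditionally on the noises, together with the Cauchy–Schwarz inequality in the case of (6). Uniformly over input laws,
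$$\limsup_{n\to\infty}\mathbb E[\Delta_{\mathcal H}^2]\le
\begin{cases}C\epsilon_0^{-4}\mathsf L^{-2}&\text{for (6)},\\ C\epsilon_0^{-4}\mathsf L^{-4}&\text{for (8)},\\ 0&\text{for (7)}.\end{cases}\tag{9}$$

For a deterministic table, color its $\mathsf J\binom{\mathsf N}{\mathsf K}$ entries independently and uniformly with $\mathsf L'$ colors. If $\mathsf L'>1$, the probability that some $\mathsf H$-set misses some color is at most
$$\binom{\mathsf N}{\mathsf H}\mathsf L'e^{-\mathsf L/\mathsf L'}<1.$$
Fix a coloring in which no $\mathsf H$-set misses a color, and assign one level to each color. The laws of $\hat R\hat S$ and $D$ do not depend on the inputs or on $\mathcal H$. By averaging, some fixed $\mathsf L'$ levels therefore satisfy (9) with $\mathsf L'$ in place of $\mathsf L$.

### D. Error Correction Methods

Let $\mathbb F$ be the countable field generated by all offsets. The pair $(U,V)$ has a density, so almost surely $U$ and $V$ are algebraically independent over $\mathbb F$. We work on this event.

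**Lemma 3.** Suppose real numbers $U',V'$ and labels $\alpha_i',\beta_i'$ satisfy
$$(U'+u_i(\alpha_i'))(V'+v_i(\beta_i'))=\tilde C_i$$
at three distinct nodes. Then $U'=U$, $V'=V$, and the labels at those nodes are the true ones.

*Proof.* See Appendix C. ∎

The decoder proceeds in three steps.

1. Find $\mathsf H$ unerased nodes, labels for them, and reals $U',V'$ that reproduce their received values. Require the Shamir shares in these labels to lie on one polynomial of degree at most $\mathsf T$ for each input.
2. Recover the secrets $\hat R',\hat S'$ from those shares, and form $\Pi'=(U'-\hat R')(V'-\hat S')$.
3. Among the rules that read no erased entry, select one whose value is closest to $\Pi'$.

There are countably many choices of nodes and labels in Step 1, and each determines $U',V'$ through a linear system (Appendix C). Taking the first valid choice gives a measurable decoder.

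*Proof of Theorem 2.* The true values solve Step 1. Any solution uses at least $\mathsf H-\mathsf A\ge\mathsf T+1\ge3$ honest nodes. By Lemma 3, it has the true $U,V$ and the true labels at those nodes. Since $\mathsf T+1$ correct shares determine each secret, $\Pi'=\Pi$ whatever the adversaries send.

Let $\mathcal H$ be any $\mathsf H$ nodes outside $\mathcal E\cup\mathcal A$. Step 3 gives, almost surely,
$$\sup_{\mathbf Y\in\mathcal Y_{\mathcal E,\mathcal A}}|d(\mathbf Y)-AB|\le\Delta_{\mathcal H}+|\Pi-AB|.\tag{10}$$
Take $\epsilon_0=\epsilon/2$, and apply (9) and then (5). ∎

**Remark 5.** If $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+2$, Scheme II does not need Lemmas 1 and 3. Fit a polynomial of degree at most $\mathsf T+1$ to the values $\lambda(i)^2Y_i$ by least squares, using the $\mathsf H$ unerased nodes that give the smallest residual. This residual is $O(n^{-6})$, and at least $\mathsf T+2$ of the nodes are honest. The fitted coefficients are therefore $m_j+O(n^{-6})$. Form $f_0,f_1,f_2$ from them, clipping $f_1$ to $[-2b,2b]$ and $f_2$ to $[-1,1]$. Then $f_0+\frac12f_2f_1^2=\Pi+O(1/n)$ can replace $\Pi'$.

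## IV. Converse Analysis

Let $A,B$ be uniform on $[-s,s]$, and condition on the decoder's seed. Fix disjoint sets $\mathcal E,\mathcal A$ of sizes $\mathsf E,\mathsf A$, and let $\mathcal H$ be the remaining nodes.

Choose $\mathbf z\in\mathbb R^{\mathcal A}$ such that $\sum_{i\in\mathcal A}w_iz_i\ne0$ for each of the finitely many rules that read a node of $\mathcal A$. If the adversaries send $\tau\mathbf z$ with $\tau\to\infty$, the errors of all these rules diverge. Hence
$$\sup_{\mathbf Y\in\mathcal Y_{\mathcal E,\mathcal A}}(d(\mathbf Y)-AB)^2\ge\min_wZ_w^2,\qquad Z_w=w(\tilde{\mathbf C})-AB,\tag{11}$$
where $w$ ranges over the at most $\mathsf L$ rules that read only nodes of $\mathcal H$. It remains to show that no single $Z_w$ is often small.

### A. Rules on at Most $2\mathsf T$ Nodes

**Lemma 4.** Let $(A,F)$ and $(B,G)$ be independent pairs of real random variables, where $A$ and $B$ have densities bounded by $\rho$. Let $Z=F+G-AB$. For every $t>0$,
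$$\mathbb P(|Z|\le t)\le e^{1/2}\,\mathbb E\big[e^{-Z^2/(2t^2)}\big]\le8\rho\sqrt t.\tag{12}$$

*Proof.* Let $q_A,q_B$ be the densities. For $\omega\ne0$, set
$$\phi(x)=q_A(x)\,\mathbb E[e^{\mathrm i\omega F}\mid A=x],\qquad \psi(y)=q_B(y)\,\mathbb E[e^{\mathrm i\omega G}\mid B=y].$$
Then $\|\phi\|_2^2,\|\psi\|_2^2\le\rho$. By Cauchy–Schwarz and Plancherel,
$$\big|\mathbb E[e^{\mathrm i\omega Z}]\big|=\Big|\iint\phi(x)\psi(y)e^{-\mathrm i\omega xy}\,dx\,dy\Big|\le\rho\sqrt{2\pi/|\omega|}.$$
Therefore
$$\mathbb E\big[e^{-Z^2/(2t^2)}\big]=\int\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}\,\mathbb E[e^{\mathrm i\omega Z/t}]\,d\omega\le\rho\sqrt t\int\frac{e^{-\omega^2/2}}{\sqrt{|\omega|}}\,d\omega.$$
The last integral equals $2^{1/4}\Gamma(1/4)<4.32$, and $4.32\,e^{1/2}<8$. The first inequality in (12) is Markov's. ∎

*Proof of (3).* Fix a rule $w$. Split the nodes it reads into sets $\mathcal T_1,\mathcal T_2$ of size at most $\mathsf T$. Condition on the two views $(\tilde A_i)_{i\in\mathcal T_1}$ and $(\tilde B_i)_{i\in\mathcal T_2}$. The $A$-side and $B$-side variables remain independent, and $Z_w=F+G-AB$ with
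$$F=w_0+\sum_{i\in\mathcal T_2}w_i\tilde A_i\tilde B_i,\qquad G=\sum_{i\in\mathcal T_1}w_i\tilde A_i\tilde B_i.$$
Under the conditioning, $F$ depends only on the $A$-side and $G$ only on the $B$-side.

Any two points of $[-s,s]$ are joined by $\lceil2s\rceil$ steps of length at most $1$, and $\epsilon\lceil2s\rceil\le2+\epsilon$. By DP, the law of the first view given any $A=a$ in this interval is at most $e^{2+\epsilon}$ times its marginal law. The conditional density of $A$ is thus at most
$$\rho=e^{2+\epsilon}/(2s),$$
and the same holds for $B$. Applying Lemma 4 and averaging over the views gives (12) for $Z_w$.

Let $t_0=(8\rho\mathsf L)^{-2}$. A union bound gives $\mathbb P(\min_w|Z_w|\le t)\le\sqrt{t/t_0}$, so
$$\mathbb E\big[\min_wZ_w^2\big]\ge\int_0^{t_0}2t\big(1-\sqrt{t/t_0}\big)\,dt=\frac{t_0^2}5.$$
With (11), this proves (3). ∎

**Remark 6.** The bound on $\mathbb E[\min_wZ_w^2]$ does not use additivity of the noise. It holds for any two independent $\mathsf T$-node $\epsilon$-DP encoders and any $\mathsf L$ estimates, each a sum of arbitrary local functions at up to $2\mathsf T$ nodes.

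**Remark 7.** Suppose $k$ independent products are encoded independently and one selection serves them all. Multiplying the exponential bounds in (12) shows that a fixed selection has average squared error at most $t^2$ with probability at most $(8\rho\sqrt t)^k$. Hence (3) holds for the average error with $\mathsf L^{1/k}$ in place of $\mathsf L$. In the range of Theorem 1, with $\mathsf K\le2\mathsf T$, the benchmark ${\tt MSE}^*$ is again a lower bound up to constants once $k\ge\ln\mathsf L$.

### B. Rules on $\mathsf T+1$ Nodes

*Proof of (4).* Measure inputs and noises in units of $s$, so that $A,B$ are uniform on $[-1,1]$. Squared errors are then in units of $s^4$. Put
$$\kappa=2+\ln\mathsf L,\qquad\theta=1-1/\kappa,\qquad h=e^{1+\epsilon}.$$
We bound $\mathbb E[|Z_w|^{-\theta}]$ for a fixed rule, whose nodes we number $1,\dots,\mathsf T+1$.

If a variable $X$ has density at most $a/2$, with $a\ge1$, then for every real $x$,
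$$\mathbb E[|X-x|^{-\theta}]\le a\int_0^{1/a}y^{-\theta}\,dy\le a\kappa.\tag{13}$$

*Step 1: Averaging over the inputs.* Given the noises, $Z_w=z(A,B)$, where
$$z(x,y)=w_0+\sum_iw_i(x+\tilde R_i)(y+\tilde S_i)-xy=z_{11}xy+z_{10}x+z_{01}y+z_{00}.$$
Let $\|z\|$ be the largest absolute value of the four coefficients.

For real $p,q$, we have
$$\mathbb E[|pA+q|^{-\theta}]\le2\kappa\max\{|p|,|q|\}^{-\theta}.$$
Indeed, if $|q|\ge2|p|$ then $|pA+q|\ge|q|/2$, and otherwise (13) applies with $a=1$. Using this bound first for $A$ and then for $B$ yields
$$\mathbb E[|Z_w|^{-\theta}]\le4\kappa^2\,\mathbb E[\|z\|^{-\theta}].\tag{14}$$

*Step 2: Using privacy.* In this proof, write $R=\tilde R_1$ and $S=\tilde S_2$. Condition on the differences $\tilde R_i-R$ and $\tilde S_i-S$ for $3\le i\le\mathsf T+1$.

The $\mathsf T$ nodes other than node 2 determine $A+R$ and the differences $\tilde R_i-R$. By DP, the joint law of $R$ and these differences is at most $h$ times its translate in the $R$ coordinate by any amount in $[-1,1]$. Averaging over the translates shows that $R$ has conditional density at most $h/2$. The nodes other than node 1 give the same bound for $S$. The variables $R,S$ remain independent.

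*Step 3: Bounding the coefficients.* Evaluate $z$ at $(-R,-S)$. The terms of nodes 1 and 2 vanish, and the terms of the other nodes are fixed by the conditioning. Thus $z(-R,-S)=c_0-RS$ for a conditionally constant $c_0$. Equivalently,
$$(1+z_{11})RS-c_0=z_{10}R+z_{01}S-z_{00}.$$

The coefficient $z_{11}=\sum_{i\ge1}w_i-1$ is deterministic. If $|z_{11}|\ge\frac12$, then $\|z\|^{-\theta}\le2$. Otherwise, with $c_1=c_0/(1+z_{11})$,
$$\|z\|\ge\frac{|RS-c_1|}{2(1+|R|+|S|)}.$$
In that case,
$$\|z\|^{-\theta}\le2\Big(|R|^{-\theta}\big|S-\tfrac{c_1}R\big|^{-\theta}+\big|S-\tfrac{c_1}R\big|^{-\theta}+\big|R-\tfrac{c_1}S\big|^{-\theta}\Big).$$
In either case, (13) gives $\mathbb E[\|z\|^{-\theta}]\le6h^2\kappa^2$. By (14), $\mathbb E[|Z_w|^{-\theta}]\le24h^2\kappa^4$.

*Step 4: Taking the best rule.* Jensen's inequality gives
$$\mathbb E\big[\min_wZ_w^2\big]\ge\Big(\sum_w\mathbb E[|Z_w|^{-\theta}]\Big)^{-2/\theta}\ge(24h^2\kappa^4\mathsf L)^{-2-2/(\kappa-1)}.$$
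Now $\kappa\ge2$, $\kappa^{1/(\kappa-1)}\le2$ and $\mathsf L^{1/(\kappa-1)}\le e$. So the right side is at least $1/(Ch^8\kappa^8\mathsf L^2)$. Restoring the units and using (11) proves (4). ∎

## V. Numerical Example

The constants above are not optimized, but the gain already appears in small systems. Take $\mathsf N=6$, $\mathsf T=3$, $\mathsf E=0$ and $\mathsf A=1$. Then $\mathsf N=2\mathsf T$, and $\mathsf N$ is the smallest node count allowed in [5]. As there, keep four nodes and use one fixed linear rule per kept set.

Identify each kept set with the pair of nodes it omits, viewed as an edge of the complete graph on six vertices. This graph splits into five perfect matchings. Assign them the levels $0,\pm2\epsilon_0^{-2},\pm6\epsilon_0^{-2}$, and use Scheme I in the linear form of Remark 4.

The kept sets that avoid a given node correspond to the five edges at that node. All five levels are therefore available whichever node is adversarial.

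Let $X=\epsilon_0^2|RS|$, a product of two independent unit exponentials. Then $\mathbb E[X^2]=4$ and
$$\mathbb E[(X-x)_+]=\int_0^\infty ye^{-y-x/y}\,dy=2xK_2(2\sqrt x),$$
where $K_2$ is the modified Bessel function. Also,
$$\min\{X^2,(X-2)^2,(X-6)^2\}=X^2-4(X-1)_+-8(X-4)_+.$$
Let $n\to\infty$, then $b\to\infty$, then $\epsilon_0\to\epsilon$. By (10), the limiting error is at most
$$\big(4-8K_2(2)-64K_2(4)\big)\,\epsilon^{-4}<0.86\,\epsilon^{-4}.$$
For $\epsilon=1$ and $\eta=100$, this deterministic decoder achieves an error below $0.86$, whereas ${\tt MSE}^*\approx3.54$.

## Appendix: Additional Proofs

### A. Proof of Lemma 1

For each node $i$ and label value $\alpha$, draw $\tau_i(\alpha)$ independently and uniformly from $[0,n^{-7}]$. Set
$$u_i(\alpha)=u_i^0(\alpha)+\tau_i(\alpha)-\sum_{\alpha'}\mathbb P(\alpha_i=\alpha')\,\tau_i(\alpha').$$
Define $v_i$ in the same way with independent draws. The distance and mean conditions hold by construction.

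Consider finitely many offsets, and condition on the draws belonging to all the others. The chosen offsets are an affine function of their own draws. Its determinant is a product of factors $\mathbb P(\alpha_i\notin\mathcal F)$ or $\mathbb P(\beta_i\notin\mathcal F)$ for finite sets $\mathcal F$. Each factor is positive, because the labels have infinite support.

The chosen offsets therefore have a joint density, and a given nonzero rational polynomial vanishes on them with probability zero. There are countably many such conditions, so almost every draw satisfies the lemma. ∎

### B. Proof of Lemma 2

Let $q=5(2+|x|)^{-6}<1$. For $0\le t\le1$ we have $\mathbb P(|x-g_1|\le t)\ge qt$. If the minimum distance exceeds $1$, then $g_2,\dots,g_{\mathsf L}$ all miss $[x-1,x+1]$. Hence
$$\begin{aligned}
\mathbb E\big[\min_\ell|x-g_\ell|^4\big]&\le\int_0^14t^3e^{-q\mathsf Lt}\,dt+e^{-q(\mathsf L-1)}\,\mathbb E[|x-g_1|^4]\\
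&\le\frac{24}{(q\mathsf L)^4}\big(1+e\,\mathbb E[|x-g_1|^4]\big),
\end{aligned}$$
using $e^{-y}\le24/y^4$. Finally, $\mathbb E[|x-g_1|^4]\le C(1+|x|)^4$. ∎

### C. Proof of Lemma 3

Number the nodes $1,2,3$. Write $u_i,v_i$ for the true offsets and $u_i',v_i'$ for the candidate offsets. The hypothesis reads
$$U'V'+v_i'U'+u_i'V'=(U+u_i)(V+v_i)-u_i'v_i',\qquad i=1,2,3.\tag{15}$$
View this as a linear system in $(U'V',U',V')$. Its determinant is a nonzero integer polynomial in six algebraically independent numbers, so it does not vanish. Hence $U'=\phi(U,V)$ and $V'=\psi(U,V)$ for some $\phi,\psi\in\mathbb F[x,y]$.

Since $U,V$ are algebraically independent over $\mathbb F$, we obtain the polynomial identities
$$(\phi+u_i')(\psi+v_i')=(x+u_i)(y+v_i),\qquad i=1,2,3.$$
Neither $\phi$ nor $\psi$ is constant. Otherwise the nonconstant parts $xy+v_ix+u_iy$ would be proportional, hence equal, contradicting $u_1\ne u_2$.

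By unique factorization, $\phi+u_i'$ is a scalar multiple of $x+u_i$ or of $y+v_i$. Both the alternative and the scalar are determined by the nonconstant part of $\phi$, so they are the same for all $i$. It follows that
$$\frac{u_1'-u_2'}{u_1'-u_3'}\in\Big\{\frac{u_1-u_2}{u_1-u_3},\ \frac{v_1-v_2}{v_1-v_3}\Big\}.$$

By algebraic independence, this is an identity of rational functions in the offsets. The left side depends on each of $u_1',u_2',u_3'$, so these same offsets must appear on the right. Offsets of different inputs, nodes or labels are distinct. Therefore $u_i'=u_i$ and $\alpha_i'=\alpha_i$ for each $i$.

The same argument for $\psi$ gives $\beta_i'=\beta_i$. The unique solution of (15) is then $(UV,U,V)$. ∎
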